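\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Rates for Tracking Diffusion Sources \\ with One Microphone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single sensor records a smooth function of an $N$-component source signal at intervals $\Delta$. We determine how accurately the sources can be recovered as $\Delta\to0$, assuming that they form a nondegenerate diffusion with smooth coefficients. The answer is given by a hierarchy of scalar invariants, in which each level consists of the local covariances of the previous ones. An invariant of depth $k$ can be estimated blindly with an error of order $\Delta^{1/2^{k+1}}$. Wherever the hierarchy has constant rank, no function that is independent of the shallower invariants can be estimated at a better rate, even if the model is known. For a known model with generic source covariance and sensor, it follows that the optimal error for all $N\ge2$ components has this order, where $k$ is the first index at which $a_0,a_1,\ldots=1,2,4,11,67,2279,\ldots$ reaches $N$. If the sources are fixed (for example, independent), a generic sensor attains this rate when $N\le38$, and attains its square root for every $N$. In both cases, accuracy $\eps$ costs a sampling rate of $\eps^{-\Theta(\log N)}$. Gaussian measurement noise halves each exponent of $\Delta$.
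\end{abstract}

\section{Introduction}

A listener can follow several voices in a recording made with one microphone. The theory of nonlinear blind source separation (BSS) has little to say about this ability, because it normally starts from measurements that determine the state of all the sources at each instant. One number cannot do that. The missing coordinates have to be extracted from the fluctuations of the recording, and this must be done before the sources have moved on. It is natural to ask how many sources can be followed in this way, and how accurately.

Let the source signal $s(t)\in\R^N$ satisfy
\begin{equation}
\label{sde}
ds=\mu(s)\,dt+\sigma(s)\,dW ,
\end{equation}
where $W$ is a standard Brownian motion in $\R^N$. Throughout the paper, $\mu$ and $\sigma$ are smooth and grow at most linearly, $\sigma$ is invertible at every point, and the initial law is arbitrary. Statistically independent sources, of one or more dimensions each, are the case in which (\ref{sde}) splits into uncoupled blocks with independent initial values. The data are the scalars
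\begin{equation}
\label{data}
x_i=h[s(i\Delta)]+\nu\zeta_i ,\qquad 0\le i\Delta\le T ,
\end{equation}
where $h:\R^N\to\R$ is smooth, $\nu\ge0$ is fixed, and the $\zeta_i$ are independent standard Gaussian variables, independent of $s$. The task is to estimate $s(t)$ at a given time $0<t<T$.

Levin~\cite{Levin09} proposed to perform BSS with scalar invariants, built from local correlations of the signal's velocity. His aim was to use less data than an earlier geometric method had required~\cite{Levin08}. He separated two synthetic voices from one microphone, using a filterbank to obtain coordinates on their joint state space, and he appealed to the embedding theorem~\cite{Takens,Sauer} to argue that sufficiently many invariants determine a source. That work does not say how many independent invariants one channel can supply, how precisely they can be measured, or whether some other statistic would do better.

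This paper answers these questions for the model (\ref{sde})--(\ref{data}). Define
\begin{equation}
\label{ak}
a_0=1,\qquad a_{k+1}=1+\tfrac12a_k(a_k+1),
\end{equation}
and let $\kappa=\kappa(N)$ be the least $k$ with $a_k\ge N$. Suppose that $N\ge2$ and $\nu=0$. We show that no sensor and no estimator give an error of smaller order than $\Delta^{1/2^{\kappa+1}}$. If $\sigma$ and $h$ are generic and known, this order is attained (Table~\ref{table}). The exponent of $\Delta$ decreases only as $1/\log N$.

\begin{table}[!h]
\caption{Optimal error for generic, known $\sigma$ and $h$}
\label{table}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c}
$N$ & $\kappa$ & $\nu=0$ & $\nu>0$\\ \hline
2 & 1 & $\Delta^{1/4}$ & $\Delta^{1/8}$\\
3--4 & 2 & $\Delta^{1/8}$ & $\Delta^{1/16}$\\
5--11 & 3 & $\Delta^{1/16}$ & $\Delta^{1/32}$\\
12--67 & 4 & $\Delta^{1/32}$ & $\Delta^{1/64}$\\
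68--2279 & 5 & $\Delta^{1/64}$ & $\Delta^{1/128}$
\end{tabular}
\end{table}

A perturbation of $\sigma$ may couple the sources. We therefore also treat the case in which the sources are fixed and only $h$ is generic. The same rates then hold for $N\le38$, and at most one row of the table is lost for larger $N$. The invariants are computed blindly. Knowledge of the model is used only to convert them into source values.

These results differ from the identifiability theorems of nonlinear BSS, which assume injective mixing~\cite{HM,Halva,Schell,Wang26}, and from single-channel linear methods, which rely on spectral differences between sources~\cite{Davies}. Stochastic versions of the embedding theorem concern a fixed realization of the forcing~\cite{Stark}, or the recovery of dynamical structure from a scalar record~\cite{Garcia}. In filtering theory, it is known that the quadratic variation of a continuous observation acts as an additional exact observation~\cite{Joannides,Crisan}. Our hierarchy iterates that idea. Iterated brackets indexed by binary trees also occur in~\cite{Friz}, for a different purpose.

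The closest quantitative results come from financial econometrics and correspond to the first two levels of the hierarchy. A diffusive volatility can be tracked at the rate $\Delta^{1/4}$~\cite{Nelson}, and measurement noise is known to halve such exponents~\cite{Munk}. The variance of the volatility and its covariance with the signal are studied in~\cite{Hoffmann,Vetter,WangMykland}. The present paper gives matching upper and lower bounds at every depth, together with the count that turns depth into a number of sources.

Section II states and proves the results. Section III works out two families of nongeneric sensors, including the linear microphone. Section IV discusses what remains open. The appendix proves a Gaussian approximation that is used in the lower bound.

\section{Method}

We first define the invariants and state the theorems. Next, we give a procedure that estimates each level of invariants from the previous one. We then show that its accuracy cannot be improved, by constructing two source trajectories that produce the same samples. Finally, we count the independent invariants at each level.

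\subsection{The invariants and the results}

The matrix $C=\sigma\sigma^{\top}$ is the counterpart, for a diffusion, of the second-order velocity correlation in~\cite{Levin09}. The invariants are indexed by formal \emph{words}. Let $\W_0$ contain a single word $\bullet$, and let $\W_{k+1}$ consist of $\bullet$ and all unordered pairs $(u,v)$ with $u,v\in\W_k$, including those with $u=v$. Then $\W_k\subset\W_{k+1}$, and $\W_k$ has $a_k$ elements. The \emph{depth} $d(w)$ is the least $k$ with $w\in\W_k$. Put
\begin{equation}
\label{invariants}
I_\bullet=h,\qquad I_{(u,v)}=(\nabla I_u)^{\top}C\,\nabla I_v .
\end{equation}
These functions are scalars under changes of the source coordinates. By It\^o's formula, $I_{(u,v)}[s(t)]$ is the rate of quadratic covariation of $I_u[s(t)]$ and $I_v[s(t)]$. Let $r_k(s)$ be the rank of $\{\nabla I_w(s):w\in\W_k\}$. Define the error scales
\begin{equation}
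\label{scales}
\eps_0=\begin{cases}\Delta^{1/2},&\nu=0,\\ \Delta^{1/4},&\nu>0,\end{cases}
\qquad \eps_{k+1}=\sqrt{\eps_k}.
\end{equation}
All limits are taken as $\Delta\to0$ with the model fixed. The symbols $O_P$ and $o_P$ refer to orders in probability, and $K$ denotes constants that do not depend on $\Delta$.

\begin{theorem}
\label{upper}
For every $w\in\W_k$, there is a polynomial $\hat I_w(t)$ in the samples up to time $t$ such that
\[
\hat I_w(t)-I_w[s(t)]=O_P(\eps_k).
\]
The polynomial does not depend on $N$, $\mu$, $\sigma$, or $h$.
\end{theorem}

In the next two theorems, an estimator may use the entire recording and may depend on the model.

\begin{theorem}
\label{lower}
Let $k\ge1$, and let $\varphi:\R^N\to\R$ be smooth. Let $\mathcal O$ be the open set of points near which $r_0,\ldots,r_{k-1}$ are constant and at which $\nabla\varphi$ is outside the span of $\{\nabla I_w:w\in\W_{k-1}\}$. Then every estimator $\hat\varphi$ satisfies
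\begin{multline}
\label{smallball}
\lim_{c\to0}\limsup_{\Delta\to0}\Pr\bigl\{s(t)\in\mathcal O,\\
|\hat\varphi-\varphi[s(t)]|\le c\,\eps_k\bigr\}=0 .
\end{multline}
\end{theorem}

To make the word ``generic'' precise, start from any model and replace $h$ and $\sigma$ by
\begin{equation}
\label{perturb}
h+e^{-|s|^2}q(s),\qquad \exp\bigl[e^{-|s|^2}Q(s)\bigr]\,\sigma .
\end{equation}
Here $q$ is a polynomial and $Q$ is a symmetric matrix of polynomials, all of degree at most $4N+1$. As in~\cite{Sauer}, ``almost every'' refers to Lebesgue measure on the coefficients.

\begin{theorem}
\label{main}
Let $N\ge2$ and $\kappa=\kappa(N)$. Let $\mathcal R$ be the open dense set on which $r_0,\ldots,r_{\kappa-1}$ are locally constant.
\begin{enumerate}
\item In every model, $\Pr\{s(t)\in\mathcal R\}>0$, and every estimator $\hat s$ satisfies (\ref{smallball}) with $\mathcal R$, $|\hat s-s(t)|$, and $\eps_\kappa$ in place of $\mathcal O$, $|\hat\varphi-\varphi[s(t)]|$, and $\eps_k$. In particular, its error is not $o_P(\eps_\kappa)$.
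\item For almost every $(q,Q)$, the set $\mathcal R$ has full measure, and there is an estimator with error $O_P(\eps_\kappa)$.
\item Let $Q=0$, so that the sources are unchanged. For almost every $q$, there is an estimator with error $O_P(\eps_\kappa)$ if $N\le38$, and $O_P(\eps_{\kappa+1})$ for any $N$.
\end{enumerate}
\end{theorem}

For $k\ge1$, the recursion gives $a_k^2/2\le a_{k+1}\le a_k^2$. Starting from $a_1=2$ and $a_2=4$, one obtains
\begin{equation}
\label{logN}
4\log_2N\le2^{\kappa+1}\le16\log_2N .
\end{equation}
Thus, in parts 2 and 3, the sampling rate needed for accuracy $\eps$ is $\eps^{-\Theta(\log N)}$, apart from a model-dependent factor.

\subsection{Estimating the invariants}

The procedure works with time lags $\tau_k$ of order $\eps_k^2$. We may assume that $t$ is a sample time, because replacing it by the preceding one moves $s(t)$ by $O_P(\sqrt\Delta)$.
\begin{enumerate}
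\item If $\nu=0$, let $\hat I_\bullet$ be the current sample, and put $\tau_0=\Delta$. If $\nu>0$, let it be the mean of the last $\lceil\Delta^{-1/2}\rceil$ samples, and put $\tau_0=\lceil\Delta^{-1/2}\rceil\Delta$.
\item Suppose that the words in $\W_k$ have been treated. Put $\tau=\tau_k$, $m=\lceil\tau^{-1/2}\rceil$, and $\tau_{k+1}=(m+3)\tau$. Write $t_l=t-(m+2-l)\tau$ and $D_lU=U(t_l)-U(t_{l-1})$.
\item For each word $w=(u,v)$ of depth $k+1$, written in either order, compute
\begin{equation}
\label{zhou}
\hat I_w(t)=\frac1{m\tau}\sum_{l=2}^{m+1}\ \sum_{j=l-1}^{l+1}D_j\hat I_u\,D_l\hat I_v .
\end{equation}
Repeat steps 2 and 3 up to a chosen depth $\ell$.
\item Let $G_1\subset G_2\subset\cdots$ be compact sets that exhaust a chosen open set $G\subset\R^N$. Let $\hat s$ be the point obtained by minimizing
\begin{equation}
\label{fit}
j+\max_{w\in\W_\ell}\frac{|\hat I_w(t)-I_w(s)|}{\eps_{d(w)}}
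\end{equation}
over $j\ge1$ and $s\in G_j$.
\end{enumerate}
Only step 4 uses the model. The errors in $\hat I_u$ and $\hat I_v$ are as large as the increments in (\ref{zhou}), so a plain sum of products would have a bias of order one. The terms with $j=l\pm1$ are Zhou's correction for noisy prices~\cite{Zhou}. The point of the following proof is that the property needed for this correction reproduces itself at the next level.

\begin{IEEEproof}[Proof of Theorem~\ref{upper}]
With probability arbitrarily close to one, $s$ stays in a fixed ball until time $T$. By changing the model outside that ball, we may assume that $\mu$, $\sigma$, $h$, and their derivatives are bounded; invertibility of $\sigma$ is not used here. Each $I_w[s(t)]$ is then an It\^o process with bounded coefficients.

Let $\F_t$ be generated by $s(0)$, by $W$ up to time $t$, and by the measurement noise up to time $t$. Call an estimate \emph{$\tau$-accurate} if its error $e(t)$ is $\F_t$-measurable and, for every finite $p$,
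\begin{equation}
\label{accurate}
\|e(t)\|_p=O(\sqrt\tau),\qquad \|\E[e(t)|\F_{t-\tau}]\|_p=O(\tau),
\end{equation}
uniformly over sample times $t\ge\tau$. This property persists when $\tau$ is increased. The estimate in step 1 is $\tau_0$-accurate. It suffices to show that (\ref{zhou}) turns $\tau$-accurate estimates into a $\tau'$-accurate one, where $\tau'=(m+3)\tau$ has order $\sqrt\tau$.

Write $\hat I_u=U+e$ and $\hat I_v=V+f$, where $U$ and $V$ are the true values. Assign the index $l$ to each of the variables $D_lU$, $D_lV$, $e(t_l)$, and $f(t_l)$. Such a variable is $\F_{t_l}$-measurable and has size $O(\sqrt\tau)$. Its conditional mean given $\F_{t_{l-1}}$ has size $O(\tau)$. Here and below, sizes are measured in every $L^p$.

Call a term \emph{good at $l$} if it is $\F_{t_l}$-measurable, has size $O(\tau)$, and has conditional mean $O(\tau^{3/2})$ given $\F_{t_{l-1}}$. A product of two of the above variables with different indices is good at the larger index. By It\^o's formula, the term
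\[
D_lU\,D_lV-\int_{t_{l-1}}^{t_l}I_w[s(t')]\,dt'
\]
is good at $l$.

Now expand the double sum in (\ref{zhou}). Away from its ends, the coefficient of $e(t_l)$ is $D_{l-1}\hat I_v-D_{l+2}\hat I_v$. This involves only the indices $l-2$, $l-1$, $l+1$, and $l+2$. Among the terms that remain, the coefficient of $f(t_l)$ is $D_{l-1}U-D_{l+2}U$. Therefore,
\[
\hat I_w(t)=\frac1{m\tau}\int_{t_1}^{t_{m+1}}I_w[s(t')]\,dt'+\frac{Z+Z'}{m\tau},
\]
where $Z$ contains a bounded number of good terms at each $l$, and $Z'=O(\tau)$ collects the end terms.

By Burkholder's inequality, $Z/(m\tau)$ has size $O(m^{-1/2}+\sqrt\tau)=O(\sqrt{\tau'})$. Its conditional mean given $\F_{t-\tau'}=\F_{t_{-1}}$ is $O(\sqrt\tau)=O(\tau')$. Also, $Z'/(m\tau)=O(1/m)=O(\tau')$. Finally, $I_w[s(\cdot)]$ has bounded It\^o coefficients, so the difference between its time average and its value at $t$ satisfies (\ref{accurate}) with $\tau'$. This completes the induction.
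\end{IEEEproof}

\begin{lemma}
\label{invert}
Suppose that the open set $G$ has full Lebesgue measure, that $r_k=N$ on $G$, and that the invariants in $\W_\ell$ separate the points of $G$, where $\ell\ge k$. Then step 4 gives $\hat s-s(t)=O_P(\eps_k)$.
\end{lemma}

\begin{IEEEproof}
The law of $s(t)$ has a density, so $s(t)\in G$ almost surely. By Theorem~\ref{upper}, for a large integer $M$, the true point gives (\ref{fit}) a value of at most $M$ with probability close to one. On that event, $\hat s$ and $s(t)$ lie in $G_M$, and
\[
|I_w(\hat s)-I_w[s(t)]|\le2M\eps_{d(w)}\qquad(w\in\W_\ell).
\]
Injectivity on the compact set $G_M$ forces $|\hat s-s(t)|\to0$. The invariants in $\W_k$ form an immersion, so their differences bound the distance between nearby points of $G_M$, up to a constant. Hence $|\hat s-s(t)|\le K\eps_k$.
\end{IEEEproof}

\subsection{Optimality}

To prove Theorem~\ref{lower}, we displace $\varphi$ by an amount of order $\eps_k$ for a time of order $\eps_k^2$. This changes the fluctuations of the invariants of depth $k-1$, which are pulled back by a feedback force. What remains changes the fluctuations at depth $k-2$, where a faster feedback is applied, and so on down to the sensor. Each of these corrections turns out to have bounded relative entropy. Coupling by feedback, with its cost measured by a change of measure, is a standard device in ergodic theory~\cite{Hairer}.

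\begin{IEEEproof}[Proof of Theorem~\ref{lower}]

\emph{Step 1: triangular coordinates.} Near a point of $\mathcal O$, choose coordinates in blocks $y=(y_0,\ldots,y_k)$, centered at that point. For $j<k$, let $(y_0,\ldots,y_j)$ be a maximal set of invariants in $\W_j$ with independent gradients. Let $y_k$ complete the coordinate system, with $\varphi$ as its first component. Additive constants are ignored, and blocks may be empty.

By the constant rank theorem, on a small cube $\mathcal Q$ every invariant in $\W_j$, $j<k$, is a function of $y_0,\ldots,y_j$. The local covariance matrix of $(y_0,\ldots,y_j)$ consists of invariants in $\W_{j+1}$. Let $\Sigma(y)$ be the lower triangular Cholesky factor of the local covariance of $y$. Its leading rows depend only on the corresponding leading submatrix of the covariance. Consequently, its block rows have the form
\begin{equation}
\label{triangular}
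\Sigma_j=\Sigma_j(y_0,\ldots,y_{j+1})\qquad(j<k).
\end{equation}

Shrink $\mathcal Q$, and extend $\Sigma$ and the drift of $y$ to $\R^N$ by smoothly clipping each coordinate outside $\mathcal Q$. This preserves (\ref{triangular}) and makes all derivatives bounded. It also keeps $\Sigma$ as close to the invertible matrix $\Sigma(0)$ as we wish.

\emph{Step 2: reduction to a Gaussian chain.} Let $t_*$ be the last sample time not exceeding $t$, and put
\begin{align*}
t_-&=t_*-\Delta\lfloor\eps_k^2/\Delta\rfloor,\\
t_+&=t_*+\Delta\lceil4(\eps_k^2/\Delta)\log(1/\Delta)\rceil+\Delta .
\end{align*}
Then $t_+-t_-\to0$. Condition on the whole past at time $t_-$, and suppose that $y(t_-)\in\frac12\mathcal Q$. The process leaves $\mathcal Q$ before $t_+$ with probability $o(1)$. By Lemma~\ref{euler} in the appendix, its values at the sample times in $[t_-,t_+]$ can be replaced, at a total variation cost of $o(1)$, by the chain
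\begin{equation}
\label{chain}
y^+=y+\sqrt\Delta\,\Sigma(y)\,\xi .
\end{equation}
Here $+$ denotes the next step, and the $\xi$ are independent standard Gaussian vectors. Both estimates are uniform in the starting point.

Give the estimator $y(t_+)$ as well as the samples $y_0+\nu\zeta$ in the window. By the Markov property, the later samples then amount to independent randomization.

\emph{Step 3: a second trajectory.} Fix $0<\theta\le1$, and let $\mathbf e$ be the unit vector of the coordinate $\varphi$. Define $y'=y+\delta$ by $\delta(t_-)=0$ and
\begin{equation}
\label{coupling}
\delta_j^+=\delta_j+\sqrt\Delta\,[\Sigma_j(y')-\Sigma_j(y)]\,\xi+\Delta g_j ,
\end{equation}
where $g_j=-\delta_j/\eps_j^2$. There are three exceptions:
\begin{itemize}
\item on the steps before $t_*$, use $g_k=\theta\mathbf e/\eps_k$;
\item if $\nu=0$, keep $\delta_0=0$ throughout;
\item on the last step, set $\delta(t_+)=0$.
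\end{itemize}
If $\nu>0$, also put $\zeta'=\zeta-\delta_0/\nu$. The primed and unprimed systems produce exactly the same samples and the same final state.

Let $\alpha_j=\eps_j^2/\eps_k$. By (\ref{scales}), $\alpha_k=\eps_k$ and $\alpha_j=\eps_j\alpha_{j+1}$. Let $\rho$ equal one up to time $t_*$, and let it be multiplied by $1-\Delta/(2\eps_k^2)$ at each later step. We claim that, for small $\Delta$,
\begin{equation}
\label{moments}
\E|\delta_j|^2\le A_j\theta^2\alpha_j^2\rho\qquad(0\le j\le k).
\end{equation}
Here $A_k=2$ and $A_j=4LA_{j+1}$, where $L\ge1$ bounds the squared Lipschitz constant of $\Sigma$ in the Frobenius norm.

Assume (\ref{moments}) up to the current step. For $j<k$, (\ref{triangular}) and the relation $\alpha_l=o(\alpha_{l+1})$ show that the random term in (\ref{coupling}) has mean square at most
\[
2L\Delta A_{j+1}\theta^2\alpha_{j+1}^2\rho
=\frac{\Delta}{2\eps_j^2}\,A_j\theta^2\alpha_j^2\rho .
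\]
This term has conditional mean zero, while the feedback multiplies $|\delta_j|^2$ by at most $1-\Delta/\eps_j^2$. Since $\eps_j\le\eps_k$, the bound holds at the next step.

For $j=k$, the random term has mean square at most $2L\Delta A_k\theta^2\eps_k^2\rho$. After $t_*$, the preceding argument applies. Up to $t_*$, the block $\delta_k$ is the sum of a deterministic vector of length at most $\theta\eps_k$ and a martingale with mean square $O(\theta^2\eps_k^4)$. This proves (\ref{moments}), and it also gives
\begin{equation}
\label{shift}
\delta_k(t_*)=\theta\eps_k\mathbf e+o_P(\eps_k).
\end{equation}

\emph{Step 4: the cost.} By the chain rule and convexity, the relative entropy of the primed system with respect to the unprimed one is at most the expected sum of its one-step relative entropies, conditioned on the past of both systems.

Before the last step, $y'^+$ is conditionally Gaussian, with mean $y'+\Delta g$ and covariance factor $\sqrt\Delta\,\Sigma(y')$. If $\nu=0$, the row $\Sigma_0(y')$ of this factor is replaced by $\Sigma_0(y)$, which differs from it by $O(|\delta_1|)$. If $\nu>0$, the noise is shifted by $\delta_0/\nu$. The formula for Gaussian relative entropy therefore bounds the cost of a step by
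\[
K\Delta|g|^2+K\begin{cases}|\delta_1|^2,&\nu=0,\\|\delta_0|^2,&\nu>0.\end{cases}
\]
The sum of $\Delta\rho$ over all steps is at most $3\eps_k^2$. By (\ref{moments}), the feedback on block $j$ costs at most
\[
K\eps_k^2\,\theta^2\alpha_j^2/\eps_j^4=K\theta^2
\]
in total, and so does the force $\theta\mathbf e/\eps_k$. The remaining term costs at most $K\theta^2\eps_1^4/\Delta$ if $\nu=0$, and $K\theta^2\eps_0^4/\Delta$ if $\nu>0$. Each of these equals $K\theta^2$. The last step costs at most $K\E|\delta|^2/\Delta=o(1)$, because $\rho\le\Delta^2$ by then. By Pinsker's inequality, the two laws are within $K\theta+o(1)$ in total variation.

\emph{Step 5: conclusion.} Let $Z$ be the error of $\hat\varphi$ at time $t_*$, divided by $\eps_k$, and let $Z'$ be the same quantity for the primed system. The estimator takes the same value in both systems, so (\ref{shift}) gives $Z'=Z-\theta+o_P(1)$. Hence
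\[
\Pr\{|Z|\le c\}\le\Pr\{|Z-\theta|\le2c\}+K\theta+o(1).
\]
For small $c$, average this over $\theta=5c,10c,\ldots,5Mc$, where $M=\lceil c^{-1/2}\rceil$. The events on the right are disjoint, so $\Pr\{|Z|\le c\}\le K\sqrt c+o(1)$.

Finally, $s(t_*)-s(t)=o_P(\eps_k)$ and $s(t_-)-s(t)=o_P(1)$. Finitely many of the cubes $\frac14\mathcal Q$ cover $\mathcal O$, up to a set of arbitrarily small probability for $s(t)$. Summing over them proves (\ref{smallball}).
\end{IEEEproof}

\subsection{Counting independent invariants}

The next three lemmas supply the hypotheses of Lemma~\ref{invert}.

\begin{lemma}
\label{free}
For almost every $(q,Q)$, one has $r_k=\min(N,a_k)$ almost everywhere, for each $k\le\kappa$.
\end{lemma}

\begin{IEEEproof}
Fix a point, and use coordinates centered there. Label the coordinates by the first $N$ words, listed in order of depth. Take $h=s_\bullet$. Let $C$ be the identity matrix, with $s_{(u,v)}$ added to the entry $C_{uv}$ whenever $(u,v)$ is a label. This matrix is symmetric, and it is positive definite near the point. By induction in (\ref{invariants}), $I_w-s_w$ is constant for every label $w$. Thus, $r_k=\min(N,a_k)$ in this local model.

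The family (\ref{perturb}) realizes any Taylor polynomials of order $4N+1$ for $h$ and for a positive definite $C$ at the given point. So a minor of the required size is a nonzero analytic function of $(q,Q)$, and it vanishes only on a null set. Fubini's theorem gives the result.
\end{IEEEproof}

When $C$ is fixed, only the derivatives of $h$ are available. Let $F$ be a polynomial in the derivatives $\partial^\beta h$, $|\beta|\le d$, with smooth coefficients. Its \emph{symbol} of order $d$ at a given point is
\[
p_F(\xi)=\sum_{|\beta|=d}\frac{\partial F}{\partial(\partial^\beta h)}\,\xi^\beta .
\]
The invariant $I_w$ involves derivatives of order at most $d(w)$. Let $p_w$ be its symbol of that order, and define the linear forms $z_u=\xi^{\top}C\nabla I_u$. Linearizing (\ref{invariants}) gives $p_\bullet=1$ and
\begin{equation}
\label{symbols}
p_{(u,v)}=\begin{cases}z_up_v+z_vp_u,&d(u)=d(v),\\ z_up_v,&d(u)<d(v).\end{cases}
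\end{equation}

\begin{lemma}
\label{fixed}
Fix $\sigma$. There are integers $b_0,b_1,\ldots=1,2,4,11,38,443,\ldots$, with $b_{k+1}\ge a_k$, such that the following holds. For almost every $q$, one has $r_k\ge\min(N,b_k)$ almost everywhere, for each $k\le\kappa+1$.
\end{lemma}

\begin{IEEEproof}
As in Lemma~\ref{free}, it suffices to find one Taylor polynomial of $h$ that has this property at a given point. We choose its homogeneous parts in succession.

Suppose that $F_1,\ldots,F_m$ have order $d$ and linearly independent symbols. Let $E$ be the orthogonal complement of the gradients of the expressions of lower order that have already been chosen. Add to $h$ a homogeneous polynomial $\eta$ of degree $d+1$, centered at the point. This leaves the symbols and the earlier gradients unchanged. For $c\in\R^m$ and $e\in E$, it changes $\sum_ic_i\,e\cdot\nabla F_i$ by
\begin{equation}
\label{variation}
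(e\cdot\partial)\sum_ic_i\,p_{F_i}(\partial)\,\eta .
\end{equation}
Choose $\eta$ to maximize the rank of this bilinear form in $(c,e)$. If the rank were less than both $m$ and $\dim E$, there would be nonzero vectors $c$ and $e$ in its two kernels. A product of nonzero polynomials is nonzero, so (\ref{variation}) would be nonzero for some $\eta'$. Border a maximal nonzero minor by $c$ and $e$. The resulting determinant has a nonzero derivative in the direction $\eta'$, which contradicts maximality. (This is the usual argument for 1-generic spaces of matrices~\cite{Eisenbud}.) Thus, either the total rank reaches $N$, in which case we stop, or it increases by $m$.

It remains to list expressions with independent symbols. At each stage, we may assume that all earlier gradients are independent, so that the corresponding $z_u$ are independent variables. Abbreviate $0=\bullet$, $1=(0,0)$, $2=(0,1)$, and $3=(1,1)$. These words have the symbols
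\[
1,\qquad 2z_0,\qquad 2z_0^2,\qquad 4z_0z_1 ,
\]
which gives $b_0=1$, $b_1=2$, and $b_2=4$.

For $k\ge3$, we use one more expression of order two. If $\mathrm{Hess}$ denotes the Hessian for the metric $C^{-1}$, then
\[
I_{(1,2)}-\tfrac12I_{(0,3)}=\mathrm{Hess}\,h\,(C\nabla I_1,C\nabla I_1).
\]
Its symbol is $z_1^2$ plus a multiple of $z_0$, so it is independent of $z_0^2$ and $z_0z_1$. At order three, let $\mathcal S_3$ consist of the words $(0,2)$, $(0,3)$, $(1,3)$, $(2,2)$, $(2,3)$, and $(3,3)$. Up to nonzero constants, their symbols are $z_0$ times
\[
z_0^2,\quad z_0z_1,\quad z_1^2,\quad z_0z_2,\quad 2z_1z_2+z_0z_3,\quad z_1z_3 .
\]
These are independent, so $b_3=4+1+6=11$.

For $d\ge4$, let $\mathcal S_d$ consist of all $(u,v)$ and $(0,v)$ with $u,v\in\mathcal S_{d-1}$. By (\ref{symbols}), a relation among their symbols has the form
\[
\sum_{u,v}c_{uv}z_up_v+z_0\sum_vc_vp_v=0,\qquad c_{uv}=c_{vu}.
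\]
The $p_v$ are independent, and they contain none of the variables $z_u$ with $u\in\mathcal S_{d-1}$. The coefficient of each such $z_u$ shows that $c_{uv}=0$, and then $c_v=0$. We may therefore take $b_d=b_{d-1}+n_d$, where $n_3=6$ and $n_d=n_{d-1}(n_{d-1}+3)/2$. Since $n_3\ge a_2$, comparison with (\ref{ak}) gives $n_{k+1}\ge a_k$ for all $k\ge2$.
\end{IEEEproof}

\begin{lemma}
\label{separate}
Fix $\sigma$. For almost every $q$, the invariants in $\W_{2N}$ separate the points at which $\nabla h\ne0$.
\end{lemma}

\begin{IEEEproof}
Let $w_0=\bullet$ and $w_{j+1}=(\bullet,w_j)$. On the open set of triples $(q,s,s')$ with $s\ne s'$ and $\nabla h(s)\ne0$, consider the map with components
\[
I_{w_j}(s)-I_{w_j}(s'),\qquad 0\le j\le2N .
\]
By Hermite interpolation, $q$ can vary the derivatives of $h$ through order $2N$ at $s$ while fixing those at $s'$. The symbols of the $I_{w_j}$ at $s$ are $1,2z_0,2z_0^2,\ldots$, and none of them vanishes. Their orders are distinct, so the map is a submersion. Its zero set has codimension $2N+1$, and hence has smaller dimension than the space of polynomials $q$. Its projection onto that space is null.
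\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
The ranks are bounded and lower semicontinuous, so $\mathcal R$ is open and dense. It has positive probability, because the law of a nondegenerate diffusion charges every nonempty open set. Since $r_{\kappa-1}\le a_{\kappa-1}<N$, each point of $\mathcal R$ belongs to the set $\mathcal O$ of Theorem~\ref{lower} for one of the $N$ coordinate functions. This proves part 1.

For the other parts, take $G=\{r_k=N,\ \nabla h\ne0\}$ and $\ell=\max(k,2N)$, and apply Lemmas~\ref{invert} and~\ref{separate}. In part 2, let $k=\kappa$. By Lemma~\ref{free}, $G$ has full measure. So does $\mathcal R$, because a rank is locally constant wherever it takes its largest possible value. In part 3, use Lemma~\ref{fixed}. One has $N\le b_\kappa$ when $N\le38$, and $N\le a_\kappa\le b_{\kappa+1}$ for every $N$.
\end{IEEEproof}

\section{Analytic Examples: Energy Detectors and Linear Microphones}

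Theorems~\ref{upper} and~\ref{lower} require no genericity, so they can be used to compare particular sensors. This section considers $N\ge2$ independent one-dimensional sources. The invariants are scalars, so we may compute them in component-wise coordinates in which $C$ is the identity.

First, suppose that in these coordinates the sensor measures a weighted energy,
\[
h(s)=\sum_{i=1}^N\lambda_is_i^2 ,
\]
with distinct positive weights. If the word $w$ contains $m$ copies of $\bullet$, then (\ref{invariants}) gives
\[
I_w(s)=4^{m-1}\sum_{i=1}^N\lambda_i^ms_i^2 .
\]
The words in $\W_k$ realize exactly the values $1\le m\le2^k$. Put $k=\lceil\log_2N\rceil$. Inverting a Vandermonde matrix recovers every $s_i^2$ with error $O_P(\eps_k)$.

This rate is optimal for each source separately. All the ranks are constant off the coordinate hyperplanes. If $\nabla s_i^2$ were in the span of the gradients from $\W_{k-1}$ there, a nonzero polynomial of degree less than $2^{k-1}$ would vanish at the other $N-1\ge2^{k-1}$ weights. That is impossible, so Theorem~\ref{lower} applies almost everywhere. For example, with $N=38$ and no noise, the optimal error of the energy detector is $\Delta^{1/128}$. For the same sources, almost every perturbed sensor gives $\Delta^{1/32}$.

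Next, consider any additive sensor $h=\sum_ih_i(s_i)$. This includes a linear microphone, whatever the original source coordinates were. For $w\in\W_k$ other than $\bullet$,
\[
I_w=\sum_{i=1}^NP_w\bigl(h_i',\ldots,h_i^{(k)}\bigr),
\]
where $P_w$ is a universal polynomial of degree at most $2^k$ with no constant term. Counting monomials gives $r_k\le(2^k+1)^k\le2^{k(k+1)}$. Thus, $r_{k-1}<N$ for $k=\lfloor\sqrt{\log_2N}\rfloor$. Without noise, Theorem~\ref{lower} limits the exponent of $\Delta$ to at most $2^{-\sqrt{\log_2N}}$. By Theorem~\ref{main} and (\ref{logN}), a generic sensor has an exponent of at least $1/(32\log_2N)$. When $N$ is sufficiently large, a generic nonlinear microphone is therefore strictly better than every linear one.

\section{Discussion}

For diffusion sources, scalar invariants account for all the accuracy that fine sampling of one channel can provide, in the following sense. On a region of constant rank, the best local rate for a function of the state is determined by the depth at which that function first appears among the invariants. Knowledge of the dynamics and use of the entire recording cannot improve that rate. Each additional level halves the exponent, but it roughly squares the number of available coordinates. This trade produces the logarithm in (\ref{logN}).

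Steps 1--3 of the procedure can be viewed as a blind front end, playing the part of the filterbank in~\cite{Levin09}. Under the hypotheses of Lemma~\ref{invert}, their output approximates an injective nonlinear mixture of the sources, which is the usual starting point of BSS. We have not bounded the length of the recording that would be needed to learn the remaining unmixing map when the model is unknown.

Three other limitations should be noted. First, for fixed sources with $b_\kappa<N\le a_\kappa$, our bounds leave the generic exponent undetermined by a factor of two. The first such case is $N=39$. We expect that $b_k$ can be replaced by $a_k$ in Lemma~\ref{fixed}, but we have not proved this. Second, the results are asymptotic, and their constants depend on $N$ and on the model. Third, the sources are assumed to be nondegenerate diffusions. Differentiable sources, such as the smoothly varying vocal tracts in~\cite{Levin09}, would require a different sequence of error scales.

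\appendix[Gaussian approximation on a short time interval]

The following estimate uses the Malliavin representation of the score, as in Gobet~\cite{Gobet}.

\begin{lemma}
\label{euler}
Let $dy=\tilde\mu(y)\,dt+\Sigma(y)\,dW$. Suppose that the coefficients are smooth and that they, all their derivatives, and $\Sigma^{-1}$ are bounded. Then the law of $(y(\Delta),\ldots,y(n\Delta))$ is within $K\sqrt{n\Delta}$, in total variation, of the law of the chain (\ref{chain}) with the same starting point. The constant does not depend on that point.
\end{lemma}

\begin{IEEEproof}
Fix the starting point $y$. For $0\le\theta\le1$, let $Z_\theta$ be the value at time one of the solution of
\[
dZ=\theta\tilde\mu(y+\theta Z)\,dt+\Sigma(y+\theta Z)\,dW,\qquad Z(0)=0 .
\]
The variable $y+\sqrt\Delta\,Z_\theta$ has the law of one step of the chain when $\theta=0$, and the law of $y(\Delta)$ when $\theta=\sqrt\Delta$.

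We use the standard estimates for uniformly elliptic equations with smooth coefficients~\cite[Ch.~2]{Nualart}. Uniformly in $y$ and $\theta$, the variables $Z_\theta$ and $\partial_\theta Z_\theta$ are bounded in every Malliavin--Sobolev norm, and the inverse Malliavin covariance of $Z_\theta$ is bounded in every $L^p$. Integration by parts then gives variables $H_\theta$, with $\|H_\theta\|_2\le K$, such that
\[
\partial_\theta\,\E f(Z_\theta)=\E[\nabla f(Z_\theta)\cdot\partial_\theta Z_\theta]=\E[f(Z_\theta)H_\theta]
\]
for every bounded smooth $f$ with bounded derivatives.

For a finite partition of unity $(f_i)$ by such functions, the Cauchy--Schwarz inequality gives
\[
\sum_i\frac{[\partial_\theta\,\E f_i(Z_\theta)]^2}{\E f_i(Z_\theta)}\le\E H_\theta^2\le K^2 .
\]
So the vector with components $\sqrt{\E f_i(Z_\theta)}$ moves with bounded speed. Taking the supremum over partitions, the Hellinger distance between the two one-step laws is at most $K\sqrt\Delta$. Their Hellinger affinity is therefore at least $1-K\Delta$, for every $y$. Integrating out one step at a time shows that the affinity of the two $n$-step laws is at least $1-Kn\Delta$. This gives the stated bound in total variation.
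\end{IEEEproof}

\end{document}
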